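# Invariance Without Learning: Inductive Bias of Exact Natural Gradients in Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a neural network need its parametrization in order to generalize? Natural gradient flow (NGF) offers a test, because it can be made to depend on the hypothesis class alone. Existing theory for this invariant flow concerns linear or linearized models. We show that in wide nonlinear networks it fits the training set and learns nothing.

First, for every architecture with a linear output layer, we find a Lyapunov function showing that NGF penalizes predictions on unseen inputs. Take $N$ examples, a random last hidden layer of width $m$, and an output layer initialized at zero. Under a non-collapse condition on the initial features, the test predictions remain of size $\sqrt{N/m}$ up to logarithms while the labels are fitted. This holds at any depth and however far the features move.

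Second, for randomly initialized one-hidden-layer ReLU networks with a skip connection in dimension $d$, NGF with the population Fisher moves the predictor by $O(\sqrt{N/m})$ over its entire trajectory, for all labels, once $m\gtrsim Nd\log^4d$. Every method at a fixed acute angle to the natural gradient shares this behaviour. Euclidean gradient flow on the same network learns from a number of examples independent of the width.

## 1 Introduction

Wide networks contain many interpolants of a training set, and gradient descent often finds one that generalizes. A common explanation credits the map from weights to functions. Kerekes, Mészáros and Huszár (2021) proposed testing this explanation with natural gradient descent (NGD), which ignores that map. They exhibited deep *linear* models in which NGD fails while Euclidean gradient descent succeeds, and they asked whether exact NGD is worth approximating at all. For neural networks the question remained:

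> *If the parametrization has no influence on training, does a wide network still learn?*

Existing theorems appear to say yes. In wide networks, exact NGD reaches the same predictor as gradient descent (Zhang et al., 2019; Karakida & Osawa, 2020). However, these results invert a singular Fisher matrix with the Moore–Penrose pseudoinverse. The pseudoinverse selects the update of least Euclidean norm, so the parametrization still determines the test predictions.

For the invariant algorithm, Amari et al. (2021) showed that linear regression converges to the interpolant of least function norm. They observed a similar tendency in networks without proving it. They also noted an obstacle: the weights can travel too far for a linearization to be accurate.

We analyse the invariant algorithm without tracking the weights, and reach a negative answer in the settings below.

> *Invariant natural gradients memorize until the sample size is comparable to the width, up to factors that depend at most logarithmically on the width.*

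Our results are as follows.

- For every architecture with a linear output layer, NGF decreases a penalty on the size of the predictions under the input distribution (Theorem 1).
- Consequently, networks of any depth with a zero-initialized output layer fit their labels while their test predictions stay near zero. This covers squared and logistic loss and allows unrestricted feature learning (Theorem 2).
- For randomly initialized shallow ReLU networks, we prove a similar failure for the population Fisher. It holds for all time, for finite steps, and for every method aligned with the natural gradient (Theorems 3 and 4). With a mixed Fisher it holds for arbitrarily small initializations (Theorem 5).
- On one network with one initialization, this separates the sample complexities of Euclidean and natural gradient flow by an arbitrarily large power of the dimension.

Complete proofs are in the appendix.

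## 2 Background

### 2.1 Regression and classification with a linear output layer

The inputs $x_1,\dots,x_N$ are drawn independently from $\mu$, and $y\in\mathbb R^N$ holds the labels. We write $f(X)=(f(x_n))_n$ and use the norms

$$\|f\|^2=\int f^2\,d\mu,\qquad |u|^2=\sum_nu_n^2,\qquad \|u\|_N^2=|u|^2/N .$$

The loss $\mathcal L$ is either $\frac12\|f(X)-y\|_N^2$ or the average logistic loss with labels $\pm1$. The sigmoid is $\phi$.

The tangent space of a model $f_\theta$ is $T_\theta=\{v\cdot\nabla_\theta f_\theta\}$. If the output layer is linear, rescaling it shows that

$$f_\theta\in T_\theta. \tag{1}$$

### 2.2 Invariant natural gradient flows

The population Fisher matrix is

$$F_\mu=\int\omega(f_\theta)\,\nabla_\theta f_\theta\nabla_\theta f_\theta^\top\,d\mu,$$

where $\omega=1$ for squared loss and $\omega(u)=\phi(u)\phi(-u)$ for logistic loss. Averaging over the training inputs instead gives the sample Fisher $F_X$. NGF solves $F\dot\theta=-\nabla\mathcal L$ (Amari, 1998). We consider three versions.

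- **Population NGF** uses $F=F_\mu$.
- **$\lambda$-NGF**, for $\lambda>0$, uses $F=F_X+\lambda F_\mu$, a weighted average over labelled and unlabelled inputs.
- **$0$-NGF** uses $F=F_X$ and selects a solution minimizing $\dot\theta^\top F_\mu\dot\theta$.

In each case the velocity $\dot f$ depends on the model only through $f_\theta$ and $T_\theta$. For squared loss, with residual $r=f(X)-y$, the first two flows are characterized by $\dot f\in T_\theta$ and

$$\langle\dot f,g\rangle+\langle r,g(X)\rangle_N=0\quad\text{for all }g\in T_\theta, \tag{2}$$

$$\lambda\langle\dot f,g\rangle+\langle\dot f(X)+r,\,g(X)\rangle_N=0\quad\text{for all }g\in T_\theta, \tag{3}$$

respectively. Kerekes et al. call any solution of the sample Fisher equation an NGF. The next statement explains why we single out $0$-NGF.

**Statement (uniqueness of the invariant selection).** *Let $J$ be the Jacobian of $f_\theta(X)$. Suppose an update $v(J,F_\mu,f(X),y)$ solves $F_Xv=-\nabla\mathcal L$ and respects linear reparametrizations: replacing $(J,F_\mu)$ by $(JA,A^\top F_\mu A)$ replaces $v$ by $A^{-1}v$. Then $v$ is a $0$-NGF direction.*

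By a *trajectory* we mean a curve $\theta_t$ for which $t\mapsto(f_t(X),f_t)\in\mathbb R^N\times L^2(\mu)$ is locally absolutely continuous and has the prescribed velocity at almost every time. Our bounds hold along every trajectory for as long as it exists. At a ReLU kink, any generalized derivative may be used for the hidden weights. We only need $T_\theta$ to be a linear space containing the output-layer directions.

## 3 Natural Gradients in Networks of Any Depth

We first identify the inductive bias. Define

$$\psi(u)=\int_0^u\sqrt{\omega},\qquad \mathcal D(f)=\|\psi(f)\|.$$

This is the Fisher–Rao distance from $f$ to the zero predictor. For squared loss it equals $\|f\|$.

**Theorem 1.** *Consider any model satisfying (1), and let $s_t=1-e^{-t}$.*

*(a) Let $f_t$ follow $\lambda$-NGF under squared loss, with $\lambda>0$, and put $\bar f_t=f_t/s_t$. For $t>0$, the quantity*

$$E_t=\|\bar f_t(X)-y\|_N^2+\lambda e^{-t}\|\bar f_t\|^2$$

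*satisfies, almost everywhere,*

$$\dot E_t=-2s_t\big(\|\dot{\bar f}_t(X)\|_N^2+\lambda\|\dot{\bar f}_t\|^2\big)-\lambda e^{-t}\|\bar f_t\|^2. \tag{4}$$

*(b) Let $\tau_t=s_t$ for squared loss and $\tau_t=\log(e^t-1)$ for logistic loss. Let $f_t$ follow $0$-NGF from a time $t_0$ at which $f_{t_0}(X)=\tau_{t_0}y$ and $\tau_{t_0}>0$. Then $f_t(X)=\tau_ty$ for $t\ge t_0$, and $\mathcal D(f_t)/\tau_t$ is nonincreasing.*

*Proof sketch.* The flow could always make progress by scaling up its output layer. It chooses the cheapest way of making progress, so the test predictions grow no faster than they would under scaling. See Appendix B.1.

*Remark.* No rank assumption is made on the Jacobian, and the hidden layers need not be homogeneous.

Thus a network that has begun to fit its labels with small test predictions continues to do so. We now show that wide networks begin in this way. Consider

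$$f_\theta(x)=\sum_{j=1}^ma_j\,\mathrm{ReLU}\big(w_j\cdot\Phi_\vartheta(x)\big).$$

The backbone $\Phi_\vartheta$ has any architecture and depth, and all of $(a,w,\vartheta)$ are trained. At initialization, $a=0$ and the $w_j$ are standard Gaussian, independent of each other and of the data. The initial backbone $\Phi$ is fixed independently of the sample and of the $w_j$, and it may be pretrained. We assume that it is normalized and does not collapse its inputs: for some $\gamma\in(0,1)$,

$$|\Phi(x)|=1,\qquad \mathbb P_{x,x'\sim\mu}\big(|\Phi(x)\cdot\Phi(x')|>1-\gamma\big)\le m^{-3}. \tag{5}$$

For example, features uniform on a sphere of dimension at least $C\log m$ satisfy (5) with $\gamma=1/2$. Nothing is assumed about the backbone after initialization.

At $a=0$ the derivatives with respect to the hidden weights vanish, and the Fisher matrix drops rank. We therefore start with one NGD step on $a$, of any size $\eta\in(0,1/2]$, and follow the flow afterwards. We set the clock so that this step ends when $\tau_t=\eta$ for squared loss, or $\tau_t=2\eta$ for logistic loss.

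**Theorem 2.** *For every $\delta>0$ there is a constant $C$ with the following property. Assume (5), $m\ge2$, $\|y\|_N\le1$, and*

$$\varepsilon^2:=C\Big(\frac{\log m}{\gamma}\Big)^5\frac Nm\le1 .$$

*With probability at least $1-\delta$, the following bounds hold for every $\eta$, along every trajectory and at all times.*

| Flow | Training set | Fresh inputs |
|---|---|---|
| $0$-NGF, squared loss | $f_t(X)=(1-e^{-t})y$ | $\Vert f_t\Vert\le\varepsilon$ |
| $0$-NGF, logistic loss | each label has probability $1-e^{-t}$ | $\Vert\phi(f_t)-\frac12\Vert\le\varepsilon t/4$ |
| $\lambda$-NGF, squared loss | $\Vert f_t(X)-y\Vert_N\le e^{-t}+\sqrt\lambda\,\varepsilon$ | $\Vert f_t\Vert\le\varepsilon(2+\sqrt t)$ |

*Proof sketch.* The initial features span an interpolant of norm at most $\varepsilon$ (Lemma 1). The first step does at least as well, and Theorem 1 preserves the resulting bound. See Appendix B.2.

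*Conclusion.* For every regression target $f^*$, the test error of $0$-NGF is at least $\|f^*\|-\varepsilon$ at all times. Depth, pretraining, feature learning and early stopping cannot improve on the zero predictor by more than $\varepsilon$.

## 4 Randomly Initialized ReLU Networks with the Population Fisher

Theorem 2 starts from a zero output layer and gives the training inputs positive weight in the Fisher matrix. For shallow networks we can remove both conditions.

In this section the loss is squared, $\mu$ is uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, and

$$f_\theta(x)=b\cdot x+\sum_{j=1}^ma_j\,\mathrm{ReLU}(w_j\cdot x). \tag{6}$$

The initial network $f_0$ has $b=0$, uniformly random unit vectors $w_j$, and $a_j=\pm\alpha/\sqrt m$ with uniformly random signs. These draws are independent of each other and of the inputs. Standard initialization corresponds to $\alpha\asymp1$.

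Let $V_\theta\subset T_\theta$ be the functions obtained by varying $a$ and $b$. Fix $A\ge1$ and $\delta>0$. Constants $c,C$ depend only on $A$ and $\delta$, and $d$ is large in terms of them.

**Theorem 3.** *Suppose $Nd\le m\le d^A$, and put*

$$\varepsilon=C\sqrt{N/m},\qquad R=\frac{\alpha}{C\sqrt d\,\log^2d}.$$

*With probability at least $1-\delta$, for every $\theta$ with $\|f_\theta-f_0\|\le R$ and every $r\in\mathbb R^N$, there is $g\in V_\theta$ with*

$$g(X)=r,\qquad\|g\|\le\varepsilon\|r\|_N .$$

*Remark.* The hypothesis concerns only the function $f_\theta$. Its weights may be arbitrarily large, and its Fisher matrix may be singular. The radius $R$ does not shrink with the width.

*Proof sketch.* If no such $g$ exists, duality gives a function $p$ on the sphere that vanishes at every neuron of $f_\theta$. Most initial neurons lie near a neuron of $f_\theta$ (Lemma 2). But $p$ is large at a constant fraction of the initial neurons (Lemma 3), and it varies little around them (Lemmas 4 and 5). See Appendix B.3.

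Write $\ell_t=\|f_t(X)-y\|_N$ for the training error.

**Theorem 4.** *On the event of Theorem 3, let $y$ be any label vector with $\varepsilon\ell_0<R$. It suffices that $m\ge C'Nd\log^4d\,(\ell_0/\alpha)^2$.*

*(a) Every trajectory of population NGF satisfies, at all times,*

$$\ell_t\le\ell_0e^{-t/\varepsilon^2},\qquad\|f_t-f_0\|\le\varepsilon\ell_0 .$$

*(b) Fix any $\eta>0$. Let $f_{k+1}$ be any network (6) for which $\mathcal L(f)+\|f-f_k\|^2/(2\eta)$ is at most its minimum over $f_k+V_{\theta_k}$. Then*

$$\ell_k\le\ell_0(1+\eta/\varepsilon^2)^{-k/2},\qquad\|f_k-f_0\|\le\varepsilon\ell_0 .$$

*(c) Let $\nu\in(0,1]$ satisfy $\varepsilon\ell_0<\nu R$. Consider any trajectory with $\dot f_t\in T_{\theta_t}$, and let $g_t$ be the population natural gradient direction at $\theta_t$. Suppose that $\langle\dot f_t,g_t\rangle\ge\nu\|\dot f_t\|\|g_t\|$, and that the trajectory is at rest whenever $g_t=0$. Then $\|f_t-f_0\|\le\varepsilon\ell_0/\nu$ at all times.*

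Part (b) covers the exactly invariant proximal form of NGD, and its steps always exist. Part (c) addresses the question of Kerekes et al. about approximating NGD. At standard initialization and with bounded labels, an optimizer that moves the predictor appreciably must at some time have Fisher cosine $O(\sqrt{Nd/m}\,\log^2d)$ with the natural gradient.

Theorem 4 excludes very small initializations, which are the ones associated with feature learning. Combining Theorems 1 and 3 covers them for the mixed Fisher.

**Theorem 5.** *Suppose $Nd\le m\le d^A$, and let $\varepsilon'=\sqrt{Nd/m}\,\log^2d$. With probability at least $1-\delta$, for every $\alpha\in(0,1]$ and every $y$ with $\|y\|_N\le1$, all trajectories of $1$-NGF satisfy*

$$\ell_t\le C(e^{-t/2}+\varepsilon'),\qquad\|f_t-f_0\|\le C\varepsilon'(1+\sqrt t).$$

For comparison, Euclidean gradient flow (EGF) learns on the same network. The following is a standard kernel-regime argument (cf. Jacot et al., 2018), which we include to make the separation self-contained.

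**Statement (EGF learns at any large width).** *Let $y=f^*(X)$, where $f^*(x)=\mathbb E_w[\chi(w)\mathrm{ReLU}(w\cdot x)]$ for a uniform unit vector $w$, with $|\chi|\le S$ and $\|f^*\|=1$. Let $\zeta\in(0,1)$, $\alpha\le\zeta^2/S$ and $m,N\ge S^4/\zeta^8$. Run EGF in the coordinates $(\sqrt d\,b,\sqrt m\,a,\sqrt d\,w)$ until time $T=S^2/\zeta^2$. Then $\|f_T-f^*\|\le C\zeta$ with probability at least $1-\delta$.*

*Conclusion.* A linear target $f^*(x)=v\cdot x$ with $|v|=1$ has $\chi(w)=2d\,v\cdot w$. Fix a small $\zeta$, and take $\alpha=\zeta^2/(2d)$ and $m=d^A$ with $A\ge9$. EGF learns this target from $O(d^4)$ examples. From the same initial network, population NGF has test error at least $1-o(1)$ at all times, even with $d^{A-4}$ noiseless examples.

## 5 Summary and Discussion

Natural gradients reduce the training loss while changing the predictive distribution as little as possible. In a wide network, the least disruptive way to fit a label is to change the prediction almost only at that input. Theorem 1 shows that moving the features cannot reverse this behaviour once it has begun. Theorem 3 shows that such updates are available throughout a function-space neighbourhood of a random network. In these settings, the hypothesis class and the initialization do not suffice for generalization.

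### 5.1 Other related work

**Generalization of NGD.** The closest results are those of Amari et al. (2021) and Kerekes et al. (2021). Theorem 1 is a nonlinear counterpart of the minimum-function-norm principle in the former. The logistic curve $\tau_t$ comes from Theorem 4 of the latter, which describes the training logits under a rank assumption. Wadia et al. (2021) relate second-order methods to whitening. Pascanu & Bengio (2013) proposed estimating the Fisher matrix on unlabelled data, and Benjamin et al. (2019) penalize steps in $L^2(\mu)$.

**NGD in wide networks.** Zhang et al. (2019), Rudner et al. (2019) and Karakida & Osawa (2020) work in the linearized regime. Arbel et al. (2023) found experimentally that Gauss–Newton training from a zero output layer can learn useful features. Their method uses Euclidean damping, so it is not invariant. Buffelli et al. (2024) report poor generalization for exact Gauss–Newton updates in reversible networks.

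**Techniques.** Comparing a flow with its radial direction is familiar from margin monotonicity (Lyu & Li, 2020). Lemma 1 adapts the Hermite weights and residual iteration of Bubeck et al. (2020). Lemma 2 uses the shift operators of matrix-pencil methods (Roy & Kailath, 1989). Lemma 3 follows Mendelson's (2015) small-ball method. Lemma 4 uses Maurey's sampling argument, in the spirit of Rudelson & Vershynin (2008).

### 5.2 Q&A

*Q: Might the flow simply stop at a singularity?* We do not prove global existence. The same bounds hold for discrete invariant schemes that can always be continued, and Theorem 4(b) is one of them. For $0$-NGF at any depth, choose increasing values $\tau_k$. Move to any network with training outputs $\tau_{k+1}y$ that is at least as close to $f_k$, in the distance $\|\psi(f)-\psi(f_k)\|$, as $(\tau_{k+1}/\tau_k)f_k$ is. Concavity gives $|\psi(cu)-\psi(u)|\le(c-1)|\psi(u)|$ for $c\ge1$. By the triangle inequality, $\mathcal D(f_k)/\tau_k$ is again nonincreasing.

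*Q: What about classification accuracy?* Theorem 2 shows that the predicted probabilities stay close to $1/2$. It does not exclude that their small deviations have informative signs.

*Q: Does this contradict the practical success of second-order methods?* No. Euclidean damping and pseudoinverses depend on the parametrization. Our results also say nothing about sample sizes above the width.

*Q: What remains open?* We do not treat the pure population Fisher, or a random output layer, at arbitrary depth. Our lower bounds also count the neurons of one layer, and we do not know whether the total number of parameters can replace that count.

## References

- S. Amari. Natural gradient works efficiently in learning. *Neural Computation*, 1998.
- S. Amari, J. Ba, R. Grosse, X. Li, A. Nitanda, T. Suzuki, D. Wu, J. Xu. When does preconditioning help or hurt generalization? *ICLR*, 2021.
- M. Arbel, R. Menegaux, P. Wolinski. Rethinking Gauss-Newton for learning over-parameterized models. *NeurIPS*, 2023.
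- A. Benjamin, D. Rolnick, K. Kording. Measuring and regularizing networks in function space. *ICLR*, 2019.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. *NeurIPS*, 2020.
- D. Buffelli et al. Exact, tractable Gauss-Newton optimization in deep reversible architectures reveal poor generalization. *NeurIPS*, 2024.
- D. Davis, D. Drusvyatskiy, S. Kakade, J. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 2020.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- R. Karakida, K. Osawa. Understanding approximate Fisher information for fast convergence of natural gradient descent in wide neural networks. *NeurIPS*, 2020.
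- A. Kerekes, A. Mészáros, F. Huszár. Depth without the magic: inductive bias of natural gradient descent. arXiv:2111.11542, 2021.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- S. Mendelson. Learning without concentration. *J. ACM*, 2015.
- R. Pascanu, Y. Bengio. Revisiting natural gradient for deep networks. arXiv:1301.3584, 2013.
- R. Roy, T. Kailath. ESPRIT: estimation of signal parameters via rotational invariance techniques. *IEEE Trans. ASSP*, 1989.
- M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 2008.
- T. Rudner, F. Wenzel, Y. W. Teh, Y. Gal. The natural neural tangent kernel. *NeurIPS Workshop on Bayesian Deep Learning*, 2019.
- N. Wadia, D. Duckworth, S. Schoenholz, E. Dyer, J. Sohl-Dickstein. Whitening and second order optimization both make information in the dataset unusable during training, and can reduce or prevent generalization. *ICML*, 2021.
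- G. Zhang, J. Martens, R. Grosse. Fast convergence of natural gradient descent for overparameterized neural networks. *NeurIPS*, 2019.

## A Useful lemmas

Let $\mathrm{he}_k$ be the orthonormal Hermite polynomials, and write $|t|=\sum_{k\text{ even}}c_k\mathrm{he}_k(t)$. Then $\sum c_k^2=1$, and $c_k^2\ge c(k+1)^{-5/2}$ for even $k$. For unit vectors $v,v'$ and a standard Gaussian vector $\xi$,

$$\mathbb E[\mathrm{he}_k(\xi\cdot v)\mathrm{he}_l(\xi\cdot v')]=\delta_{kl}(v\cdot v')^k.$$

We also use two published inequalities.

**Fact 1** (symmetrization and Maurer, 2016). Let $\mathcal A_j$ be i.i.d. operators from a Hilbert space to a Euclidean space, and let $\chi$ be $1$-Lipschitz. Then

$$\mathbb E\sup_{\|u\|\le D}\Big[\frac1m\sum_{j=1}^m\chi(\mathcal A_ju)-\mathbb E\chi(\mathcal A_1u)\Big]\le3D\sqrt{\mathbb E\|\mathcal A_1\|_{HS}^2/m}.$$

**Fact 2** (relative VC inequality; Boucheron et al., 2005, Theorem 5.1). Suppose a family of sets cuts out at most $\mathcal N$ subsets of any $2N$ points. With probability at least $1-\delta'$, every set $\mathcal S$ in the family contains at most $2N\mu(\mathcal S)+4\log(4\mathcal N/\delta')$ sample points.

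### A.1 Interpolation on top of an arbitrary backbone

**Lemma 1.** *In the setting of Theorem 2, with probability at least $1-\delta$, the span of the initial features $h_j=\mathrm{ReLU}(w_j\cdot\Phi)$ contains a function $g$ with $g(X)=y$ and $\|g\|\le\varepsilon$.*

*Proof.* Taking the constant in Theorem 2 large makes $m$ large and $N\le m$. Let $K$ be the least even integer above $2\log m/\gamma$, so that $(1-\gamma)^K\le m^{-2}$. Put $\Phi_n=\Phi(x_n)$. By (5), a union bound and Markov's inequality, with probability at least $1-3/m$,

$$|\Phi_n\cdot\Phi_{n'}|^K\le m^{-2}\quad(n\ne n'),\qquad\sum_n\int(\Phi(x)\cdot\Phi_n)^{2K}d\mu\le\frac1m .$$

Condition on such a sample. Form $M=\lceil2\log_2m\rceil$ disjoint blocks of $m'=\lfloor m/M\rfloor$ neurons. For $r\in\mathbb R^N$, define

$$\chi_r(w)=\sum_nr_n\mathrm{he}_K(w\cdot\Phi_n),\qquad\Gamma_kr=\frac{2}{m'c_K}\sum_{j\in\text{block }k}\chi_r(w_j)h_j .$$

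The mean of $(\Gamma_kr)(x)$ is $\sum_nr_n(\Phi(x)\cdot\Phi_n)^K$. Since $\chi_r$ has pure Hermite degree $K$, the three-term recurrence gives

$$\mathbb E\big[\chi_r(w)^2(w\cdot\Phi(x))^2\big]\le(2K+1)\,\mathbb E\chi_r^2\le(4K+2)|r|^2 .$$

The variance at each $x$ is therefore at most $v|r|^2$, where $v=C_0K^{7/2}M/m$ and $C_0\ge1$ is absolute. The hypothesis $\varepsilon\le1$ makes $Nv$ small. Hence

$$\mathbb E\|\Gamma_kr\|^2\le2v|r|^2,\qquad\mathbb E|(\Gamma_kr)(X)-r|^2\le(Nv+m^{-2})|r|^2\le|r|^2/4 .$$

Set $r_0=r$ and $r_k=r_{k-1}-(\Gamma_kr_{k-1})(X)$. Define linear maps $\Gamma r=\sum_k\Gamma_kr_{k-1}$ and $Qr=r_M$, so that $(\Gamma r)(X)=r-Qr$. Independence of the blocks and the triangle inequality give

$$\mathbb E|Qr|^2\le m^{-4}|r|^2,\qquad\mathbb E\|\Gamma r\|^2\le8v|r|^2.$$

By Markov's inequality, with probability at least $1-\delta/2$,

$$\|Q\|_{HS}\le1/m,\qquad\|\Gamma\|_{HS}^2\le C_\delta vN,\qquad\|\Gamma y\|^2\le C_\delta v|y|^2.$$

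The function $g=\Gamma(I-Q)^{-1}y$ interpolates $y$, and

$$\|g\|\le\|\Gamma y\|+\tfrac2m\|\Gamma\|_{HS}|y|\le3\sqrt{C_\delta vN}\le\varepsilon .\qquad\square$$

### A.2 Networks near a random shallow network

We work in the setting of Theorem 3, and $w_j$ always denotes an initial neuron. Let $\sigma_z(x)=|z\cdot x|$ and $\hat x=x/\sqrt d$. A product of two $1$-homogeneous functions has the same mean under $\mu$ as under the standard Gaussian. For unit vectors $z,z'$ we therefore have

$$\langle\sigma_z,\sigma_{z'}\rangle=\sum_{k\text{ even}}c_k^2(z\cdot z')^k. \tag{7}$$

Let $K$ be the least even integer above $3(A+1)$. With probability $1-o(1)$, distinct $w_j$ have inner products at most $d^{-1/3}$ in absolute value, and so do distinct $\hat x_n$. By Gershgorin's theorem, on this event:

$$\text{for all }k\ge K,\text{ the Gram matrices of }(w_j^{\otimes k})_j\text{ and }(\hat x_n^{\otimes k})_n\text{ have spectra in }[0.9,1.1]. \tag{8}$$

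We include this event in all events below.

**Lemma 2.** *Let $f$ be a network (6), and let $z_l$ be the unit directions of its nonzero hidden weights. With an empty minimum read as $1$,*

$$\frac1m\sum_j\min_l\big(1-(w_j\cdot z_l)^2\big)\le C\|f-f_0\|^2/\alpha^2 .$$

*Proof.* The even part of $f-f_0$ is $\frac12(\sum_lb_l\sigma_{z_l}-\sum_ja_j\sigma_{w_j})$ for some real numbers $b_l$. Put $\Delta_k=\sum_lb_lz_l^{\otimes k}-\sum_ja_jw_j^{\otimes k}$. By (7),

$$\sum_{k\text{ even}}c_k^2|\Delta_k|^2\le4\|f-f_0\|^2.$$

By (8), there is a linear map $O$ on $H=(\mathbb R^d)^{\otimes K}$, with singular values in $[0.9,1.1]$, such that the vectors $e_j=Ow_j^{\otimes K}$ are orthonormal. Put $v_l=Oz_l^{\otimes K}$ and

$$\Xi(v)=(2^{-n/2}v^{\otimes n})_{n\ge1}\in\bigoplus_{n\ge1}H^{\otimes n}.$$

The vectors $\Xi(e_j)$ are orthonormal, and $|\Xi(v_l)|\le2$. Let $P_0$ and $P$ be the orthogonal projections onto the spans of these two families. Define

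$$M_0=\sum_ja_j\Xi(e_j)\Xi(e_j)^\top,\qquad M=\sum_lb_l\Xi(v_l)\Xi(v_l)^\top.$$

The lower bound on $c_k^2$ gives

$$\|M-M_0\|_{HS}^2\le\sum_{n\ge2}(n-1)(1.21/2)^n|\Delta_{Kn}|^2\le C\|f-f_0\|^2 .$$

Since $\operatorname{rank}P\le m=\operatorname{rank}P_0$ and $(I-P)M=0$,

$$\|P-P_0\|_{HS}^2\le2\|(I-P)P_0\|_{HS}^2=\frac{2m}{\alpha^2}\|(I-P)M_0\|_{HS}^2\le\frac{Cm}{\alpha^2}\|f-f_0\|^2. \tag{9}$$

Define $(S_j\xi)_n$ to be $\sqrt2$ times the contraction of $\xi_{n+1}$ with $e_j$ in its first slot. Then

$$S_j\Xi(v)=(e_j\cdot v)\Xi(v),\qquad\sum_j|S_j\xi|^2\le2|\xi|^2.$$

Thus the numbers $\delta_j=\|S_j(P-P_0)\|_{op}$ satisfy $\sum_j\delta_j^2\le2\|P-P_0\|_{HS}^2$.

The operator $S_jP_0$ is the orthogonal projection onto $\Xi(e_j)$. Suppose $\delta_j<1/2$. Then no operator on the segment from $S_jP_0$ to $S_jP$ has an eigenvalue on the circle $|\zeta-1|=1/2$. These operators have finite rank, so by continuity $S_jP$ has an eigenvalue inside the circle.

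The range of $P$ is spanned by the eigenvectors $\Xi(v_l)$, so this eigenvalue is $e_j\cdot v_l>1/2$ for some $l$. Moreover,

$$\big|(e_j\cdot v_l)\Xi(v_l)-S_jP_0\Xi(v_l)\big|\le2\delta_j .$$

The first component gives $\operatorname{dist}(v_l,\mathbb Re_j)\le6\delta_j$. Applying $O^{-1}$,

$$1-(w_j\cdot z_l)^2\le1-(w_j\cdot z_l)^{2K}\le49\delta_j^2 .$$

If $\delta_j\ge1/2$, the minimum is trivially at most $49\delta_j^2$. Sum over $j$ and use (9). $\square$

For $r\in\mathbb R^N$ and $u\in L^2(\mu)$, define

$$p_{r,u}(z)=\sum_nr_n\sigma_z(x_n)-\langle u,\sigma_z\rangle.$$

Let $B=\beta\sqrt m$, where $\beta\le1$ is a small constant chosen later, and put

$$\mathcal P=\{p_{r,u}:|r|=1,\ \|u\|\le B\}.$$

The constants $C$ and $\kappa$ below do not depend on $\beta$, although the lower bound on $d$ may. We write $\|\cdot\|_*$ for the $L^2$ norm under the uniform probability measure on the unit sphere.

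**Lemma 3.** *There is $\kappa>0$ such that, for small enough $\beta$, the following holds with probability at least $1-\delta/3$. Every $p\in\mathcal P$ has $\|p\|_*\ge\kappa$, and $|p(w_j)|\ge\kappa\|p\|_*$ for at least $3\kappa m$ indices $j$.*

*Proof.* Condition on inputs satisfying (8). Let $q(\xi)=p(\xi/\sqrt d)$ with $\xi$ standard Gaussian, so that $\|q\|_2=\|p\|_*$. Its Hermite component of degree $k$ has norm

$$|c_k|\,\Big|\sum_nr_n\hat x_n^{\otimes k}-\int u\,\hat x^{\otimes k}d\mu\Big| .$$

For $k\ge K$, the sum has norm in $[0.9,1.1]$. By Cauchy–Schwarz, the squared norm of the integral is at most

$$B^2\big(\mathbb E(\hat x\cdot\hat x')^{2K}\big)^{1/2}\le Cmd^{-K/2}\le0.01.$$

Let $q'$ be the part of $q$ of degree at most $K$, and put $s=\|q'\|_2$. Then $s\ge|c_K|/2$ and $\|q-q'\|_2\le2$, so $s\le\|q\|_2\le Cs$. Gaussian hypercontractivity gives $\|q'\|_4\le3^{K/2}s$. By Hölder's inequality,

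$$s^2=\mathbb E[qq']\le s^2/2+\|q\|_2\|q'\|_4\,\mathbb P(|q|\ge s/2)^{1/4}.$$

Thus $\mathbb P(|q|\ge s/2)\ge c$. Also $|\xi|\le2\sqrt d$ with probability $1-o(1)$. By homogeneity, there is $\kappa>0$ such that every $p\in\mathcal P$ satisfies

$$\|p\|_*\ge\kappa,\qquad\mathbb P_w\big(|p(w)|\ge2\kappa\|p\|_*\big)\ge4\kappa .$$

Give the pairs $(r,u)$ the norm $(N|r|^2+\|u\|^2)^{1/2}$. The functional $(r,u)\mapsto p_{r,u}(w)$ has mean squared norm $2$. Since $N\le B^2$ for large $d$, the normalized pairs $(r,u)/\|p\|_*$ have norm at most $2B/\kappa$.

Take a $1/\kappa$-Lipschitz ramp equal to $0$ on $[-\kappa,\kappa]$ and to $1$ outside $(-2\kappa,2\kappa)$, and apply Fact 1 to its negative. With Markov's inequality, this shows that the required fraction of indices is at least $4\kappa-C\beta$, uniformly over $\mathcal P$. $\square$

**Lemma 4.** *Let $\Lambda=C\log^2d$. With probability $1-o(1)$, for every unit $r$ there is $u_r$ with $\|u_r\|\le C\sqrt{N\log d}$ such that $p_{r,u_r}$ is $\Lambda\sqrt d$-Lipschitz on $\mathbb R^d$.*

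*Proof.* Let $\mathcal G$ be the convex hull of the functions $x\mapsto\operatorname{sgn}(z\cdot x)\,v\cdot x$, where $z\in\mathbb R^d$ and $|v|\le1$. We claim that

$$|G(X)|\le C\sqrt{N\log d}\,\|G\|+\Lambda\sqrt d\qquad\text{for all }G\in\mathcal G. \tag{10}$$

Given (10), apply the minimax theorem to the function $r\cdot G(X)-\langle u,G\rangle$, which is affine in each variable. Here $u$ ranges over the weakly compact ball of radius $C\sqrt{N\log d}$. We obtain one $u_r$ for which the function is at most $\Lambda\sqrt d$ on all of $\mathcal G$. Integrating along segments in $z$ gives the lemma. It remains to prove (10).

*Clipping.* We have $\mathbb P(|v\cdot x|>t)\le2e^{-t^2/2}$. So for $\Theta=C\sqrt{\log d}$,

$$\mathbb E\exp\big((|v\cdot x|-\Theta)_+^2/4\big)\le1+1/N .$$

For fixed $v$, the sum $\sum_n(|v\cdot x_n|-\Theta)_+^2$ therefore exceeds $t$ with probability at most $e^{1-t/4}$. Its square root is $\sqrt{Nd}$-Lipschitz in $v$. A union bound over an $N^{-1/2}$-net bounds the sum by $Cd\log d$ for all $|v|\le1$, with probability $1-o(1)$.

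Clipping every factor $v\cdot x$ to $[-\Theta,\Theta]$ thus changes $|G(X)|$ by at most $C\sqrt{d\log d}$, and $\|G\|$ by at most $2/\sqrt N$. We may assume that $G$ is a convex combination of clipped functions.

*Counting large values.* Consider the $O(\log d)$ levels $h=2^{-i}\Theta$, down to the first one below $N^{-1/2}$. Let $G'$ average $s=\lceil C\Theta^2h^{-2}\log d\rceil$ independent draws from the convex combination. By Hoeffding's inequality, at each $x$,

$$\mathbb P\big(|G'(x)-G(x)|>h/4\big)\le\frac1{4N}.$$

Some realization therefore satisfies $|G'-G|\le h/4$ at all sample points, and also outside a set of $\mu$-measure at most $1/N$. The set $\mathcal S=\{|G'|\ge h/2\}$ contains every $x_n$ with $|G(x_n)|\ge h$, and

$$\mu(\mathcal S)\le16\|G\|^2/h^2+1/N .$$

Such sets cut out at most $(CN)^{Csd}$ subsets of $2N$ points. Indeed, hyperplane counting gives this bound for the signs of all the quantities $z_i\cdot x$ and $v_i\cdot x\pm\Theta$. Once those signs are fixed, $G'(x)$ is affine in $(v_1,\dots,v_s)$, and the same count applies again.

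Fact 2 with $\delta'=1/d$ now gives, simultaneously for all levels and all $G$,

$$h^2\,\#\{n:|G(x_n)|\ge h\}\le32N\|G\|^2+Cd\log^3d .$$

Summing over the levels proves (10). $\square$

**Lemma 5.** *Let $\rho=\beta/(\Lambda\sqrt d)$. With probability at least $1-\delta/3$, all $p\in\mathcal P$ and all unit vectors $z_j$ with $|z_j-w_j|\le\rho$ satisfy*

$$\frac1m\sum_j|p(z_j)-p(w_j)|\le C\beta\|p\|_* .$$

*Proof.* Let $p=p_{r,u}$ and $p_1=p_{r,u_r}$. Since $Nd\le m$, we have $\|u_r-u\|\le2B$ for large $d$. By (7), on the unit sphere,

$$p(z)-p_1(z)=\langle u_r-u,\sigma_z\rangle=\sum_{k\text{ even}}c_k\langle U_k,z^{\otimes k}\rangle,\qquad\sum_k|U_k|^2\le4B^2 .$$

Let $p_2$ collect the terms with $k\le K$, and let $p_3$ collect the rest.

*The Lipschitz part.* We have $|p_1(z_j)-p_1(w_j)|\le\beta$. By the Poincaré inequality on the sphere, $p_1$ has standard deviation at most $2\Lambda$.

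*High degrees.* The pairwise inner products of the $z_j$ are at most $2d^{-1/3}$ in absolute value. For $k>K$, their $k$-th tensor powers therefore have Gram matrices of norm at most $2$. Thus $\sum_jp_3(z_j)^2\le8B^2$, and the same holds at the $w_j$. So $p_3$ contributes at most $6\beta$.

The kernel of the high-degree terms is bounded by $|w\cdot w'|^K$. Bounding its operator norm by its Hilbert–Schmidt norm also gives

$$\|p_3\|_*^2\le4B^2\big(\mathbb E(w\cdot w')^{2K}\big)^{1/2}\le1.$$

*Low degrees.* Subtract the mean of $p_2$, and multiply its terms by even powers of $|z|$ to obtain a homogeneous polynomial $Q$ of degree $K$. The bounds above, together with $\|p\|_*\ge\kappa$, give

$$\|Q\|_*\le\|p\|_*+2\Lambda+1\le C\Lambda\|p\|_* .$$

The map $U\mapsto Q$ is linear. Its Hilbert–Schmidt norm with respect to $\|\cdot\|_*$ is at most $1$, because $\sum c_k^2=1$.

A homogeneous polynomial $P$ of degree $k$ satisfies $\mathbb E|\nabla P(\xi)|^2\le k\,\mathbb EP(\xi)^2$ for Gaussian $\xi$. Integrating out the radius gives

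$$\|\nabla P\|_*^2\le k(d+2k-2)\|P\|_*^2.$$

Iterating, $\|\nabla^lQ\|_*\le Cd^{l/2}\|Q\|_*$ for $l\le K$. In particular, the operators $\mathcal A_jU=d^{-l/2}\nabla^lQ(w_j)$ have $\mathbb E\|\mathcal A_j\|_{HS}^2\le C$.

Apply Fact 1 with $\chi=|\cdot|$, followed by Markov's inequality. With probability at least $1-\delta/4$, for all admissible $U$ and all $1\le l\le K$,

$$\frac1m\sum_jd^{-l/2}|\nabla^lQ(w_j)|\le C(\|Q\|_*+\beta).$$

By Taylor's formula and $\rho\sqrt d\le1$, the contribution of $p_2$ is at most $C\rho\sqrt d\,\Lambda\|p\|_*=C\beta\|p\|_*$. Adding the three contributions proves the lemma. $\square$

## B Proof of theorems

### B.1 Proof of Theorem 1

(a) We have $\dot f=s_t\dot{\bar f}+e^{-t}\bar f$. Hence $\dot{\bar f}\in T_\theta$ by (1), and

$$\dot f(X)+r=s_t\dot{\bar f}(X)+\bar f(X)-y.$$

Taking $g=\dot{\bar f}$ in (3) gives

$$\langle\bar f(X)-y,\dot{\bar f}(X)\rangle_N+\lambda e^{-t}\langle\bar f,\dot{\bar f}\rangle=-s_t\big(\|\dot{\bar f}(X)\|_N^2+\lambda\|\dot{\bar f}\|^2\big).$$

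Differentiating $E_t$ now yields (4).

(b) Put $u=f(X)$. Define $Z(u)=y-u$ for squared loss and $Z(u)_n=y_n(1+e^{-y_nu_n})$ for logistic loss. In both cases $Z(\tau y)=\dot\tau y$. The sample Fisher equation says that $\dot u$ is the projection of $Z(u)$ onto the range of $J$, in the inner product with weights $\omega(u_n)$.

Let $\xi=u-\tau y$. On a compact time interval these projections are uniformly bounded, and

$$Z(u)=(\dot\tau/\tau)u+O(|\xi|).$$

The range of $J$ contains $u$ by (1). Therefore $\dot u=(\dot\tau/\tau)u+O(|\xi|)$, and so $\dot\xi=O(|\xi|)$. Grönwall's inequality gives $\xi=0$.

It follows that $(\dot\tau/\tau)f\in T_\theta$ solves the sample Fisher equation. The selection rule then gives

$$\int\omega(f)\dot f^2d\mu\le(\dot\tau/\tau)^2\int\omega(f)f^2d\mu\le(\dot\tau/\tau)^2\mathcal D(f)^2 .$$

The last step holds because $\omega$ is even and nonincreasing on $[0,\infty)$. The left side is the squared speed of $\psi(f_t)$ in $L^2(\mu)$. Hence $\dot{\mathcal D}\le(\dot\tau/\tau)\mathcal D$. $\square$

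### B.2 Proof of Theorem 2

Work on the event of Lemma 1. At $a=0$, the tangent space is the span of the initial features.

For $0$-NGF, the first step gives $f_{t_0}=\tau_{t_0}g$, where $g$ is the least-norm interpolant in this span. Thus $\|g\|\le\varepsilon$, and Theorem 1(b) gives the first row of the table.

For logistic loss, $\omega\le1/4$ implies $|\psi(u)|\le|u|/2$ and $|\phi(u)-\frac12|\le|\psi(u)|/2$. Therefore

$$\|\phi(f_t)-\tfrac12\|\le\mathcal D(f_t)/2\le\tau_t\varepsilon/4 .$$

Since $\phi(\tau_t)=1-e^{-t}$ and $\tau_t\le t$, this gives the second row.

For $\lambda>0$, the function $\bar f_{t_0}$ minimizes $\|g(X)-y\|_N^2+\lambda\|g\|^2$ over the span. Hence $E_t\le E_{t_0}\le\lambda\varepsilon^2$, which gives the training bound. It also gives $\|\bar f_t\|^2\le2\varepsilon^2$ for $t_0\le t\le\log2$. At later times $2s_t\ge1$, so (4) yields

$$\int_{\log2}^t\|\dot{\bar f}\|^2\le\varepsilon^2.$$

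By Cauchy–Schwarz, $\|f_t\|\le\|\bar f_t\|\le\varepsilon(\sqrt2+\sqrt t)$. $\square$

### B.3 Proof of Theorem 3

Work on the events of Lemmas 3 and 5. Choose $\beta$ small enough for Lemma 3, and so that the bound in Lemma 5 is at most $\kappa^2\|p\|_*$.

Let $\|f_\theta-f_0\|\le c\alpha\rho$. If $c$ is small, Lemma 2 and Markov's inequality show that all but at most $\kappa m$ of the $w_j$ lie within $\rho$ of a neuron direction of $f_\theta$, up to sign. Call this signed direction $z_j$, and put $z_j=w_j$ for the remaining indices.

Suppose some $p\in\mathcal P$ vanished at every neuron direction of $f_\theta$. Since $p$ is even, at least $2\kappa m$ indices would satisfy both $p(z_j)=0$ and $|p(w_j)|\ge\kappa\|p\|_*$. The average in Lemma 5 would then be at least $2\kappa^2\|p\|_*$, a contradiction.

Let $V$ be the span of the functions $\sigma_z$ over the neuron directions $z$ of $f_\theta$, with the $L^2(\mu)$ inner product. The skip connection gives $V\subset V_\theta$. Let $\mathrm{ev}:V\to\mathbb R^N$ be evaluation on the sample.

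For unit $r$ and $u=\mathrm{ev}^*r$, the function $p_{r,u}$ vanishes at every neuron direction. The previous paragraph therefore forces $\|\mathrm{ev}^*r\|>B$. So $\mathrm{ev}$ has a right inverse of norm at most $1/(\beta\sqrt m)$. Since $|r|=\sqrt N\|r\|_N$, the theorem follows. $\square$

### B.4 Proof of Theorem 4

We prove (a) and (c) together. While $\|f_t-f_0\|\le R$, Theorem 3 provides an interpolant of the residual with norm at most $\varepsilon\ell_t$. Testing (2) against it gives $\|g_t\|\ge\ell_t/\varepsilon$. Testing against $\dot f_t$ gives

$$-\ell_t\dot\ell_t=\langle g_t,\dot f_t\rangle\ge\nu\|g_t\|\|\dot f_t\|\ge\nu\ell_t\|\dot f_t\|/\varepsilon .$$

Thus $\|\dot f_t\|\le-\varepsilon\dot\ell_t/\nu$ while $\ell_t>0$, and the trajectory is at rest when $\ell_t=0$. Its length is at most $\varepsilon\ell_0/\nu<R$, so it never leaves the ball. For NGF itself we have $\nu=1$ and $\dot f_t=g_t$, which also gives $\dot\ell_t\le-\ell_t/\varepsilon^2$.

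For (b), suppose $f_k$ is in the ball. Comparing with multiples of the interpolant of the residual gives

$$\ell_{k+1}^2+\frac{\|f_{k+1}-f_k\|^2}\eta\le\min_c\Big[(1-c)^2+\frac{c^2\varepsilon^2}\eta\Big]\ell_k^2=\frac{\ell_k^2}{1+\eta/\varepsilon^2}.$$

This proves the rate. By Cauchy–Schwarz, it also gives

$$\ell_{k+1}+\|f_{k+1}-f_k\|/\varepsilon\le\ell_k.$$

Summing shows that $\|f_{k+1}-f_0\|\le\varepsilon\ell_0<R$, which closes the induction. $\square$

### B.5 Proof of Theorem 5

Use Theorem 3 with $\delta/2$. The random signs and Markov's inequality give $\|f_0\|+\|f_0(X)\|_N\le C\alpha$ with probability at least $1-\delta/2$. By scaling, neither event depends on $\alpha$. In particular $\ell_0\le C$, and $\varepsilon\le1/2$ for large $d$.

By (3), the velocity minimizes $\|g(X)+r\|_N^2+\|g\|^2$ over $T_\theta$. While $\|f_t-f_0\|\le R$, Theorem 3 therefore gives

$$\|\dot r+r\|_N^2+\|\dot f\|^2\le\varepsilon^2\ell_t^2.$$

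Integrating yields

$$\ell_t\le\ell_0e^{-t/2},\qquad\|f_t-f_0\|\le2\varepsilon\ell_0s_t,\qquad\|f_t(X)-s_ty\|_N\le C\alpha+\varepsilon\ell_0s_t .$$

These bounds prove the theorem up to the first time $t_0$ at which $\|f_t-f_0\|=R$.

If there is such a time, then $R\le2\varepsilon\ell_0s_{t_0}$, so $\alpha/s_{t_0}\le C\varepsilon'$. Consequently $\|f_0\|$, $\|\bar f_{t_0}\|$ and $\sqrt{E_{t_0}}$ are all at most $C\varepsilon'$.

For $t\ge t_0$, Theorem 1(a) gives $\ell_t\le e^{-t}+C\varepsilon'$. It also gives $\|\bar f_t\|\le C\varepsilon'$ up to time $t_1=\max(t_0,\log2)$, and $\int_{t_1}^t\|\dot{\bar f}\|^2\le E_{t_0}$ afterwards. Cauchy–Schwarz completes the proof. $\square$

## C Proof of the statement about the invariant selection

Since $F_\mu$ is positive semidefinite, $\ker J$ has a complement $W$ that is $F_\mu$-orthogonal to it. Let $A$ be the identity on $W$ and minus the identity on $\ker J$. Then $JA=J$ and $A^\top F_\mu A=F_\mu$. Hence $v=A^{-1}v$, which means $v\in W$.

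The solutions of the sample Fisher equation form the set $v+\ker J$. By orthogonality, $v$ minimizes the quadratic form $F_\mu$ on this set. $\square$

## D Proof of the statement about EGF

We interpret EGF as a Clarke subgradient flow. For a locally Lipschitz semialgebraic loss, it satisfies $\frac d{dt}\mathcal L=-|\dot\theta|^2$ almost everywhere (Davis et al., 2020).

Write $f_t=c_t\cdot h_t(x)$, where

$$c=(\sqrt d\,b,\sqrt m\,a),\qquad h_t(x)=\big(\hat x,\ (m^{-1/2}\mathrm{ReLU}(w_j(t)\cdot x))_j\big).$$

Then $|c_0|=\alpha\sqrt m$ and $|h_t(x)-h_0(x)|\le|\theta_t-\theta_0|/\sqrt m$. Put $c^*=c_0+(0,(\chi(w_j(0))/\sqrt m)_j)$, so that $|c^*-c_0|\le S$. Note that $S\ge\|f^*\|=1$ and $\mathbb E_x|h_0(x)|^4\le C$.

Second-moment calculations and Markov's inequality give the following with probability at least $1-\delta$.

- The initial loss is at most $C$.
- The function $c^*\cdot h_0-f^*$ has empirical and population norms at most $C(\alpha+S/\sqrt m)\le C\zeta$.
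- The empirical and population second-moment matrices of $h_0$ differ by at most $C/\sqrt N$ in Frobenius norm.

The energy identity gives $|\theta_t-\theta_0|\le C\sqrt T$ for $t\le T$. Hence, for $c\in\{c_t,c^*\}$ and every $x$,

$$|c\cdot(h_t(x)-h_0(x))|\le C(\alpha\sqrt T+T/\sqrt m)\le C\zeta .$$

The loss is convex in $c$, so

$$\tfrac12\tfrac d{dt}|c_t-c^*|^2\le\mathcal L(c^*\cdot h_t)-\mathcal L(f_t)\le C\zeta^2-\mathcal L(f_T).$$

Integrating gives $\mathcal L(f_T)\le S^2/(2T)+C\zeta^2\le C\zeta^2$. Thus $(c_T-c^*)\cdot h_0$ has squared empirical norm at most $C\zeta^2$. Its squared population norm is at most $C\zeta^2+CT/\sqrt N\le C\zeta^2$. Finally, it differs from $f_T-f^*$ by at most $C\zeta$ in $L^2(\mu)$. $\square$
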